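\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The minimax risk of homology inference for curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
The homology of a closed curve records how many components it has. We ask how often the best estimator gets this number wrong from $n$ noiseless samples, when the curve lies in $\mathbb R^D$, has reach at least $\tau$, and is sampled with density at least $a$. Balakrishnan, Rinaldo, Singh and Wasserman \cite{tight} bounded the minimax risk $R_n$ from below by a coupon collector argument, in which the sample misses one of many small spheres. Their bound matches the upper bound of \cite{nsw} if constants in the exponent are ignored. For curves, with the constant restored, their construction gives a risk of order
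$$\frac1\tau\exp(-2\pi an\tau).$$
In this note we show that $2\pi$ is not the right constant, because it is cheaper to hide a reconnection of two strands than to hide a circle. We prove that, for small $\tau$ and every $n$,
$$R_n\asymp\min\left\{1,\ \frac{(n\tau)^\beta}{\tau}\,(1-\kappa a\tau)^n\right\},\qquad \kappa=\pi+8-4\sqrt2=5.4847\ldots,$$
where $\beta=1/2$ if $D=2$ and $\beta=7/12$ if $D\ge3$. The hidden constants are only multiplicative. The upper bound is attained by an explicit polynomial time estimator.
\end{quote}

\section{Introduction}
By a \emph{closed curve} we mean a compact one-dimensional submanifold without boundary, which need not be connected. Given $n$ independent samples from a distribution $P$ on an unknown closed curve $M$, we wish to estimate the homology $\mathcal H(M)$. The minimax risk and the sample complexity are
$$R_n=\inf_{\widehat{\mathcal H}}\sup_{P}P^n\bigl(\widehat{\mathcal H}\ne\mathcal H(M)\bigr),\qquad n(\delta)=\min\{n:R_n\le\delta\}.$$

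{\bf Manifold Assumptions.} We use the model of \cite{tight} with $d=1$. Fix $D\ge2$ and $a,V>0$. The curve $M\subset[0,1]^D$ is smooth and has length at most $V$. Its \emph{reach}, the largest radius of an embedded open normal tube, is at least $\tau$. The density of $P$ with respect to arc length is at least $a$.

{\bf Earlier Work.} The first lower bound for this problem is in \cite{minimax}. For curves, the two-point example given there is already a reconnection, though a much longer one than ours. The factor $1/\tau$, obtained by repeating a small feature at many sites, is due to \cite{tight}. The upper bound of \cite{nsw} and the sharper sampling conditions of \cite{attali} require the sample to be $\varepsilon$-dense for some $\varepsilon<\tau$. One straight gap of length $2\tau$ violates this, so such conditions cannot give a constant above $2$ in the exponent. Deterministic curve reconstruction \cite{abe,bjerkevik} also works under density conditions, and \cite{bjerkevik} constructs ambiguous samples in that setting. The first step of our estimator is the usual empty ball rule of that literature. Tangents are used to separate nearby strands in \cite{gs}.

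{\bf Notation.} We assume that $\tau$ is small, and in the proofs we measure length in units of $\tau$. Then $M$ has reach at least $1$ and length at most $1/(a\tau)$, and the density is at least $a\tau$. Put
$$\lambda=\frac{na\tau}{1-\kappa a\tau},\qquad p_n=(1-\kappa a\tau)^n,\qquad r=1-\frac1{\sqrt2}.$$
The sample misses a fixed subset of $M$ of length $\kappa+y/\lambda$ with probability at most
\begin{equation}\label{miss}
p_n(1-y/n)^n\le p_ne^{-y}.
\end{equation}
The left side is the exact probability if the density on the subset is $a\tau$. Let $q=1$ if $D=2$ and $q=6/5$ if $D\ge3$, so that $\beta=1-1/(2q)$. Constants $c,C>0$ may depend on $D,a,V$.

Given orthonormal vectors $v,w$, we write
$$(v_i,w_i)=(v,w),\ (-v,w),\ (-v,-w),\ (v,-w)\quad\text{for } i=1,2,3,4,$$
and $\mu_i=(v_i+w_i)/\sqrt2$, $\nu_i=(v_i-w_i)/\sqrt2$. If the corners of a rectangle are numbered cyclically, then $v_i$ points from corner $i$ to its partner in the pairing $12|34$, and $w_i$ points to its partner in $23|41$.

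\subsection{Facts about reach}
A \emph{double normal} of a curve is a chord perpendicular to the curve at both of its ends. We use the following published results.

\begin{lemma}\label{reach}
Let $M$ be a smooth closed curve.
\begin{enumerate}
\item[(a)] {\rm(\cite{lsdr}, \cite[Theorem 3.4]{aamari})} The reach of $M$ is the smaller of its least radius of curvature and half the length of its shortest double normal.
\item[(b)] {\rm(\cite[Theorem 4.18]{federer})} If the reach is at least $1$, then $\operatorname{dist}(y-x,T_xM)\le|y-x|^2/2$ for $x,y\in M$.
\item[(c)] {\rm(\cite{blw})} If the reach is at least $1$, then any $x,y\in M$ with $|x-y|<2$ are joined by an arc of length at most $2\arcsin(|x-y|/2)$, and every closed ball of radius less than $1$ meets $M$ in a connected set.
\end{enumerate}
\end{lemma}

If the reach is at least $1$, every component has length at least $2\pi$, by Fenchel's theorem. Also, the length of $M$ in a ball of bounded radius is bounded, because the unit tube is embedded.

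\subsection{Lower bounding the minimax risk}
The constant $\kappa$ comes from the following planar picture. Take the two segments $\{\pm1\}\times[-(2-\sqrt2),2-\sqrt2]$. Extend each of their ends by an eighth of a unit circle, bending away from the other segment. The resulting two arcs have total length $\kappa$. They end on the diagonals of the plane and are tangent to them. Rotating by a right angle therefore gives two arcs with the same four ends and tangents, paired differently.

Continue along the diagonals to distance $20$ from the origin, and close up the left pair and the right pair of strands by circular arcs of radius $20$. We call these two additions the \emph{outer loops}. The original arcs give two convex curves, and the rotated arcs give one dumbbell.

In both cases, every double normal of length at most $2$ joins the two central segments. Indeed, each convex curve has width at least $40$. Away from the far sides of its large circles, the dumbbell consists of two graphs with slopes in $[-1,1]$, and neither graph has a double normal. Finally, the two convex curves, like the two graphs, are more than $2$ apart except along the central segments.

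To obtain the factor $(n\tau)^\beta$ we need a single null curve that admits many nearly optimal reconnections.

\begin{lemma}\label{curves}
For large $\lambda$ there are a closed curve $\Gamma$ with two components and connected closed curves $\Gamma_s$, $s\in\mathcal S$, with $|\mathcal S|\asymp\lambda^{2\beta}$. They are $C^1$ and piecewise smooth, have bounded length and diameter, and satisfy the following.
\begin{enumerate}
\item[(a)] $\Gamma_s$ is obtained from $\Gamma$ by replacing two arcs of total length $\kappa+(\beta\log\lambda+O(1))/\lambda$ with two arcs of total length $\kappa-(\beta\log\lambda+O(1))/\lambda$.
\item[(b)] Let $A_s$ be the event that a sample from $\Gamma$ misses the two removed arcs and hits each of the four adjoining open arcs of length $1/\lambda$. The events $A_s$ are disjoint.
\item[(c)] Each curve can be made smooth, with reach at least $1$, by a change on arcs of arbitrarily small total length.
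\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=(1,0)$ and $v=(0,1)$ in the plane of the picture, and put
$$\rho=\lambda^{-1/2},\qquad \omega=-\frac{\beta\log\lambda}{2(\sqrt2-1)\lambda}.$$
If $D\ge3$, let $z$ be a unit vector orthogonal to the plane and let $\phi=\lambda^{-1/3}$. If $D=2$, let $z=0$ and $\phi=0$.

\emph{Connectors.} Suppose that two points differ by $lv+O(\rho)$, with $1\le l\le2$. Suppose that unit tangents $v+O(\rho)+O(\phi)z$ are prescribed at them. We join them by a graph over the $v$-axis. Each remaining coordinate is the linear interpolant plus, at each end, a term $\pm\delta^2\chi(\xi/\delta)$. Here $\xi$ is the distance to that end along the axis, $\delta$ is the size of the slope mismatch in that coordinate, and $\chi$ is a fixed smooth function of compact support with $\chi(0)=0$, $\chi'(0)=1$ and $|\chi''|\le1/2$.

This \emph{connector} has curvature at most $1$. Its length exceeds its extent along $v$ by $O(\rho^2+\phi^3)=O(1/\lambda)$. Its projection to the plane stays within $O(\rho^2)$ of the projected chord. The same construction applies with $w$ in place of $v$.

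\emph{The null curve.} Define
$$Q_i=-\Bigl(1-\frac r{\sqrt2}\Bigr)(v_i+w_i)+\frac{\omega}{\sqrt2}v_i,\qquad f_i=\cos\phi\,\mu_i+\sin\phi\,z,\qquad g_i=\sin\phi\,\mu_i-\cos\phi\,z,$$
and consider the four arcs of unit circles
$$c_i(u)=Q_i+(\sin u-1/\sqrt2)f_i+(1-\cos u)\nu_i,\qquad -3\rho\le u\le\pi/4.$$
These are the circular arcs of the picture, slightly shifted and prolonged, and tilted out of the plane by $\phi$. We have
$$c_i(\pi/4)=-w_i-(2-\sqrt2-\omega/\sqrt2)v_i,\qquad c_i'(\pi/4)=v_i+O(\phi^2)+O(\phi)z,$$
and $\phi^2\le\rho$. Join $c_1(\pi/4)$ to $c_2(\pi/4)$, and $c_3(\pi/4)$ to $c_4(\pi/4)$, by connectors. Attach the outer loops at the points $c_i(-3\rho)$, matching positions and tangents by a correction that tends to zero in $C^2$. This gives $\Gamma$.

\emph{The alternate curves.} Let $\mathcal S$ consist of the vectors
$$s=(s_1,\ \omega+h-s_1,\ s_3,\ \omega-h-s_3),\qquad s_1,s_3,h\in\lambda^{-1}\mathbb Z,\quad |s_1|,|s_3|\le\rho,\quad |h|\le\rho\phi.$$
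Its size has order $\lambda$ if $D=2$ and $\lambda^{7/6}$ if $D\ge3$. Remove from $\Gamma$ the connectors and the arcs $c_i((-s_i,\pi/4])$. The removed length is
$$\kappa-2\sqrt2\,\omega+\textstyle\sum_is_i+O(1/\lambda)=\kappa-2(\sqrt2-1)\omega+O(1/\lambda).$$
Distinct elements of $\mathcal S$ differ by at least $1/\lambda$ in some coordinate, which gives (b).

Put $\psi_1=\psi_2=-\psi_3=-\psi_4=h/(r\phi)=O(\rho)$, or $\psi_i=0$ if $D=2$. From $c_i(-s_i)$, follow for length $\pi/4$ the unit circle with initial tangent $c_i'(-s_i)$ and initial curvature vector $-\cos\psi_i\,c_i''(-s_i)+\sin\psi_i\,g_i$. We arrive, with tangent $w_i+O(\rho)+O(\phi)z$, at
$$Y_i=Q_i-r\nu_i-(1+r)s_if_i-s_i\nu_i/\sqrt2+r\psi_ig_i+O(\rho^2).$$
The $z$-component of $Y_i$ is $O(\rho)$, and
\begin{align*}
\ip{Y_i}{v_i}&=-1+(\omega-2s_i+r\psi_i\phi)/\sqrt2+O(\rho^2),\\
\ip{Y_i}{w_i}&=-(2-\sqrt2)-(\sqrt2-1)s_i+r\psi_i\phi/\sqrt2+O(\rho^2).
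\end{align*}
Join $Y_2$ to $Y_3$, and $Y_1$ to $Y_4$, by connectors. This gives $\Gamma_s$. By the second formula the inserted length is $\kappa+2(\sqrt2-1)\omega+O(1/\lambda)$, which proves (a). By the first,
\begin{equation}\label{sep}
\ip{Y_2-Y_1}{v}=2+O(\rho^2),\qquad \ip{Y_3-Y_4}{v}=2+O(\rho^2).
\end{equation}

\emph{The reach.} All these curves have curvature at most $1$. Near each junction, interpolate between the curve and its mollification, using a cutoff supported on a short arc. As the mollifier shrinks, the result converges in $C^1$ and has curvature at most $1+o(1)$. We smooth finely enough that these errors are below $1/\lambda$.

As $\lambda\to\infty$, the curves converge in $C^1$, uniformly in $s$, to the two planar curves of the picture. The curvature bound prevents the ends of a double normal from merging. Hence, for large $\lambda$, a double normal of length at most $2$ has one end near each connector.

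The projected chords of the two connectors lie within $O(\rho^2)$ of two parallel lines at distance $2$. This is clear for $\Gamma$. For $\Gamma_s$ it follows from \eqref{sep}, because the chords have slopes $O(\rho)$ and their corresponding ends differ by $O(\rho)$ in the direction $w$. The projections of the adjoining circular arcs leave these lines with slope $O(\rho)$ and bend outwards with curvature $1+o(1)$. So they enter the strip between the lines by $O(\rho^2)$ at most.

Every double normal thus has length at least $2-O(1/\lambda)$. By Lemma \ref{reach}(a), dilating all the curves by $1+C/\lambda$ gives (c). The dilation preserves (a) and (b).
\end{proof}

We now pass to a testing problem. Place $2m$ copies of $\Gamma$ in a row, at mutual distance at least $10$, where $m=\lfloor c/\tau\rfloor$. Give the first $m$ copies, the \emph{sites}, density $a\tau$, and spread the remaining mass uniformly over the others. For small $c$ the copies fit in the cube and obey the length bound, and the last $m$ have density at least $2a\tau$.

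Independently at each site, with probability $1/2$, replace $\Gamma$ by $\Gamma_s$ with $s$ uniform on $\mathcal S$. Give the inserted arcs density $a\tau$, and raise the density uniformly on the rest of the site so that its mass is unchanged. By Lemma \ref{curves}(c), every resulting distribution is a limit in total variation of distributions in the model with the same homology. So the Bayes risk of this prior is a lower bound on $R_n$.

The homology determines the parity of the number of altered sites. Let $H(k)$ be one minus the total variation distance between the laws of $k$ points from an unaltered site and from an altered site, the latter being a mixture over $s$. Then $H$ is nonincreasing. The site counts $n_1,\dots,n_m$ are multinomial, whatever the states of the sites. Given these counts the sites are independent, and the least error probability for the parity is $\frac12\bigl(1-\prod_j(1-H(n_j))\bigr)$.

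Multinomial counts are negatively associated \cite{jp}, so the mean of this product of nonnegative nondecreasing functions is at most the product of the means. Therefore
\begin{equation}\label{test}
R_n\ge\frac12\bigl(1-e^{-m\bar H}\bigr),\qquad \bar H=\mathbb EH(n_1)=\int\min\Bigl(dP_0^n,\ \frac1{|\mathcal S|}\sum_sdP_s^n\Bigr).
\end{equation}
Here no site is altered in $P_0$, and only the first is altered in $P_s$.

\subsection{Upper bounding the minimax risk}
The estimator first joins two sample points by an \emph{edge} if they are less than $2$ apart and the closed ball having them as a diameter contains no other sample point.

To see what this does, let $I$ be an arc of length $b<\pi$ whose ends $x,y$ are less than $2$ apart, oriented from $x$ to $y$. At either end, the unit tangent has inner product at least $\sin b>0$ with $y-x$. So $M$ leaves the ball with diameter $xy$ at both ends of $I$, and by Lemma \ref{reach}(c) it meets this ball exactly in $I$.

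Call the arcs into which the sample cuts $M$ \emph{spacings}. By the last paragraph and Lemma \ref{reach}(c), the edges correspond exactly to the spacings of length less than $\pi$ whose ends are less than $2$ apart. We call the other spacings \emph{gaps}. Each gap has length at least $2$. The graph consists of cycles and paths, and we call the paths \emph{chains}. Every chain has two ends, even if it is a single point. A chain is \emph{short} if its polygonal length is less than $\pi/2$.

It remains to pair the ends. Group them into clusters by linking any two at distance at most $6$, and proceed as follows.
\begin{enumerate}
\item In a cluster of two ends, pair them.
\item In a cluster of four ends that includes the ends of a short chain, choose a pairing that does not close that chain on itself.
\item In any other cluster of four ends, choose the pairing that wins the comparison below against both other pairings.
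\end{enumerate}
The estimate of the number of components is the resulting number of cycles. If the rules do not determine a pairing in some cluster, the output is arbitrary.

To compare two pairings, number the ends $E_1,\dots,E_4$ so that the pairings are $12|34$ and $23|41$. Put
$$F(x_1,x_2,x_3,x_4)=|x_2-x_3|+|x_4-x_1|-|x_1-x_2|-|x_3-x_4|.$$
Given unit vectors $t_i,t_i^*$, define the \emph{tips} $Q_i=E_i+t_i/\sqrt2$. Let $N_i$ be the unit vector along the component of the gradient $\nabla_iF(Q)$ orthogonal to $t_i$, or zero if this is undefined. Set
$$\sigma_{ij}=\begin{cases}|(Q_i+rN_i)-(Q_j+rN_j)|-2,&ij=23,\,41,\\ |(Q_i-rN_i)-(Q_j-rN_j)|-2,&ij=12,\,34,\end{cases}\qquad k_i=\ip{t_i-t_i^*}{N_i},$$
and, for a small constant $\epsilon>0$,
\begin{equation}\label{stat}
\Lambda=F(Q)+\epsilon\sum_ik_i+\epsilon\bigl(|\sigma_{12}|^q+|\sigma_{34}|^q-|\sigma_{23}|^q-|\sigma_{41}|^q\bigr).
\end{equation}
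Exchanging the two pairings changes the sign of $\Lambda$. Let
$$\ell=\frac{\beta\log\lambda}{4\epsilon\lambda}.$$
We only need the estimator when $\lambda$ is large, so that $\ell$ is small. Orient the chain at $E_i$ towards $E_i$. Take for $t_i$ the direction of its last edge, and for $t_i^*$ the direction of the edge at polygonal distance $\ell$ from $E_i$. Write $\widehat\Lambda$ for the resulting value of \eqref{stat}. The pairing $12|34$ wins if $\widehat\Lambda>0$.

The first term of \eqref{stat} prolongs each chain by $1/\sqrt2$ and prefers the shorter matching of the tips. This term gives the constant $\kappa$. The others are needed for the power $\beta$.

\subsection{Reconnection lower bound}
A \emph{configuration} is a pair of arcs $E_1E_2$ and $E_3E_4$ of $M$, each of length at least $2$ and of total length $S\le6$, which cannot be joined by a path in $M$ shorter than $\pi/2$. Let $\gamma_i$ be the unit speed parametrization that starts at $E_i$ and runs into its arc. For a configuration we evaluate all the quantities in \eqref{stat} with the true tangents, and we write
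$$T_i=\gamma_i',\qquad t_i=T_i(0),\qquad t_i^*=T_i(-\ell),\qquad P_i=\gamma_i(\pi/4),\qquad e_i=P_i-Q_i.$$
The subarcs $P_1P_2$ and $P_3P_4$ are the \emph{cores}. Each has length at least $2-\pi/2$. The \emph{deficit} is
$$\Delta=F(Q)+S-\kappa.$$

\begin{lemma}\label{deficit}
Every configuration has $\Delta\ge0$. In particular, if $S<\kappa$ then the true pairing gives the shorter matching of the tips.
\end{lemma}

\begin{proof}
We have $e_i=\int_0^{\pi/4}(T_i(u)-\cos u\,t_i)\,du$. The curvature bound gives $y(u):=\ip{T_i(u)}{t_i}-\cos u\ge0$. For $0<u\le\pi/4$,
$$|T_i(u)-\cos u\,t_i|=\bigl(\sin^2u-2y(u)\cos u\bigr)^{1/2}\le\sin u-y(u)\cot u\le\sin u-y(u).$$
Integrating, we get
\begin{equation}\label{cone}
\ip{e_i}{t_i}\ge0,\qquad |e_i|+\ip{e_i}{t_i}\le r.
\end{equation}

Consider a quadrilateral in $\mathbb R^D$ with nonzero sides and angles $\theta_i\in[0,\pi]$. Splitting it along a diagonal shows that $\sum\theta_i\le2\pi$. Since $|\nabla_iF|=2\sin(\theta_i/2)$, concavity gives, with an absolute constant $c$,
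\begin{equation}\label{grad}
\sum_i|\nabla_iF|\le4\sqrt2-\frac1{\sqrt2}\Bigl(2\pi-\sum_i\theta_i\Bigr)-c\sum_i\Bigl(\theta_i-\frac\pi2\Bigr)^2\le4\sqrt2.
\end{equation}
The quadrilateral $P-ue=(P_i-ue_i)_i$ has nonzero sides for all but finitely many $u$. Hence
\begin{equation}\label{path}
F(P)-F(Q)=\int_0^1\sum_i\ip{\nabla_iF(P-ue)}{e_i}\,du\le4\sqrt2\,r.
\end{equation}
Since $\kappa=4+\pi-4\sqrt2\,r$, we can write
\begin{equation}\label{split}
\begin{split}
\Delta={}&\bigl[|P_2-P_3|-2\bigr]+\bigl[|P_4-P_1|-2\bigr]\\
&+\bigl[S-\pi-|P_1-P_2|-|P_3-P_4|\bigr]+\bigl[4\sqrt2\,r-F(P)+F(Q)\bigr].
\end{split}
\end{equation}
Any path in $M$ between the cores has length at least $\pi$, so the first two brackets are nonnegative by Lemma \ref{reach}(c). The third is nonnegative because the cores have total length $S-\pi$, and the fourth by \eqref{path}.
\end{proof}

The next two lemmas describe the configurations of small deficit. Their implied constants are absolute.

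\begin{lemma}\label{rigid}
There is an absolute constant $x_0>0$ with the following property. Suppose that $S\ge5$ and $\Delta\le x$, where $0<x\le x_0$, and put $\zeta=x^{1/q-1/2}$. Then there are orthonormal $v,w$ such that:
\begin{enumerate}
\item[(a)] $P_3-P_2$ and $P_4-P_1$ equal $2w+O(\sqrt x)$, and $\int|T_i-v_i|^2=O(x)$ over the core starting at $P_i$.
\item[(b)] $e_i=r\nu_i+O(\sqrt x)$, and $\ip{T_i(u)}{e_i}=r\sin u+O(x)$ for $0\le u\le\pi/8$.
\item[(c)] $t_i=\mu_i+O(\zeta)$. The sides of $Q$ are bounded below, $\nabla_iF(Q)=\sqrt2\,\nu_i+O(\sqrt x)$, and $N_i=\nu_i+O(\sqrt x)$.
\item[(d)] The $v$- and $w$-components of $Q_i+rN_i-P_i$ are $O(x^{1/q})$, and so are $\sigma_{23}$ and $\sigma_{41}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each bracket in \eqref{split} is at most $x$. Choose $u\in[0,1]$ at which the integrand in \eqref{path} is at least $4\sqrt2\,r-x$. Write the side of $P-ue$ from vertex $i$ to vertex $i+1$ as $l_id_i$, with $|d_i|=1$. The lengths $l_i$ are bounded above, and
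$$l_1+l_3\ge5-\pi-4r-x>1/2,\qquad l_2+l_4\ge4-4r.$$
By \eqref{cone} and \eqref{grad}, $\theta_i=\pi/2+O(\sqrt x)$ and $\sum\theta_i=2\pi+O(x)$. Thus
$$\ip{d_i}{d_{i+1}}=O(\sqrt x),\qquad \ip{d_1+d_3}{d_2+d_4}=-\textstyle\sum_i\cos\theta_i=O(x).$$
Taking inner products of $\sum l_id_i=0$ with $d_2$ and with $d_4$ gives $l_2-l_4=O(\sqrt x)$. Taking the inner product with $d_1+d_3$ then gives
$$\tfrac12(l_1+l_3)|d_1+d_3|^2=-l_4\ip{d_2+d_4}{d_1+d_3}-(l_2-l_4)\ip{d_2}{d_1+d_3}=O(x).$$
In the same way $|d_2+d_4|^2=O(x)$. So $(d_1,d_2,d_3,d_4)=(v,w,-v,-w)+O(\sqrt x)$ for some orthonormal $v,w$, and $\nabla_iF(P-ue)=\sqrt2\,\nu_i+O(\sqrt x)$.

By the choice of $u$, the component of $e_i$ along this gradient is at least $r-x$. With \eqref{cone}, this gives
\begin{equation}\label{ei}
e_i=r\nu_i+O(\sqrt x),\qquad r-x\le|e_i|\le r,\qquad 0\le\ip{e_i}{t_i}\le x.
\end{equation}
It follows that $P_3-P_2=(l_2+\sqrt2\,ru)w+O(\sqrt x)$, and this vector has length $2+O(x)$. Likewise $P_2-P_1=(l_1-\sqrt2\,ru)v+O(\sqrt x)$. The coefficient of $v$ is positive, because $|P_2-P_1|\ge2-\pi/2-x$ and $2-\pi/2>\sqrt2\,r$. So the chord of the core has direction $\bar v=v+O(\sqrt x)$. The integral of $|T_1-\bar v|^2$ over the core is twice the excess of its length over its chord, which is at most $2x$. The other two sides are treated in the same way. This proves (a).

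Drop the index $i$, and let $\bar e=e/|e|$ and $\psi(u)=\arcsin\ip{T(u)}{\bar e}$. The function $\psi$ is $1$-Lipschitz and $\psi(0)=O(x)$. So $\delta(u)=\psi(0)+u-\psi(u)$ is nonnegative and nondecreasing for $u\ge0$. Now
$$\int_0^{\pi/4}\sin\psi(u)\,du=\ip{e+t/\sqrt2}{\bar e}\ge r-x,\qquad \int_0^{\pi/4}\sin(\psi(0)+u)\,du=r+O(x).$$
Both angles lie in $[-1,1]$, so $\int_0^{\pi/4}\delta=O(x)$. Hence $\delta(u)=O(x/(\pi/4-u))$, which completes (b).

At $u=\pi/4-x^{1/3}$ we have $\ip{T(u)}{\bar e}\ge\sin u-O(x^{2/3})$ and $\ip{T(u)}t\ge\cos u$. Expanding the square gives $|T(u)-\cos u\,t-\sin u\,\bar e|^2=O(x^{2/3})$. Since $T_i$ is $1$-Lipschitz, (a) also gives $T_i(\pi/4)=v_i+O(x^{1/3})$. Therefore $v_i=(t_i+\nu_i)/\sqrt2+O(x^{1/3})$, that is, $t_i=\mu_i+O(x^{1/3})$. By \eqref{ei}, $\ip{t_i}{\nu_i}=O(\sqrt x)$, and if $D=2$ this improves the error to $O(\sqrt x)$. The rest of (c) follows from $\ip{t_i}{\nu_i}=O(\sqrt x)$ and
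$$Q_2-Q_1=(|P_2-P_1|+\sqrt2\,r)v+O(\sqrt x),\qquad Q_3-Q_2=(2-\sqrt2\,r)w+O(\sqrt x),$$
together with the analogous formulas for the other two sides.

Finally, let $\xi=Q_i+rN_i-P_i=rN_i-e_i=O(\sqrt x)$. By \eqref{ei}, $\ip\xi{t_i}=O(x)$. Expanding $|e_i|^2=|rN_i-\xi|^2$ gives $\ip\xi{N_i}=O(x)$. By (c), the components of $\xi$ along $\mu_i$ and $\nu_i$ are therefore $O(\zeta\sqrt x)=O(x^{1/q})$. The length of a vector $2w+O(\sqrt x)$ equals its $w$-component up to $O(x)$. So $\sigma_{23}=|P_2-P_3|-2+O(x^{1/q})=O(x^{1/q})$, and likewise for $\sigma_{41}$.
\end{proof}

\begin{lemma}\label{slide}
Suppose that two configurations on the same curve satisfy the hypotheses of Lemma \ref{rigid} with the same $x$. Suppose that the second, marked by tildes, is obtained by moving the ends to $\tilde E_i=\gamma_i(-s_i)$, where $|s_i|\le1/100$. Then
$$s_i=O(\sqrt x),\qquad \ip{t_i-\tilde t_i}{N_i}=s_i+O(x),\qquad \tilde\sigma_{12}-\sigma_{12}=\sqrt2\,(s_1+s_2)+O(x^{1/q}).$$
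\end{lemma}

\begin{proof}
Letters refer to the parts of Lemma \ref{rigid}. Corresponding cores overlap in length at least $0.4$, so (a) gives $\tilde v=v+O(\sqrt x)$. By (a) and Cauchy--Schwarz, any vector from the first core to the second has component $2w+O(\sqrt x)$ orthogonal to $v$. Choosing its ends in the overlaps gives $\tilde w=w+O(\sqrt x)$. So we may use the frame $v,w$ for both configurations, and $\tilde e_i=e_i+O(\sqrt x)$.

If $s_i\le0$, then $\tilde t_i=T_i(|s_i|)$, and (b) gives
$$r\sin|s_i|=\ip{\tilde t_i}{e_i}+O(x)=\ip{\tilde t_i}{\tilde e_i}+O(\sqrt x)=O(\sqrt x).$$
It also gives $\ip{t_i-\tilde t_i}{e_i/r}=s_i+O(x)$. Since $|t_i-\tilde t_i|\le|s_i|=O(\sqrt x)$, we may replace $e_i/r$ here by $N_i$ or $\nu_i$. If $s_i>0$, exchange the two configurations. This proves the first two claims.

The vector $(Q_2-rN_2)-(Q_1-rN_1)$ equals $(|P_2-P_1|+2\sqrt2\,r)v+O(\sqrt x)$, so its length is its $v$-component up to $O(x)$. By (d),
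$$\sigma_{12}=-2-\sum_{i=1,2}\ip{2Q_i-P_i}{v_i}+O(x^{1/q}),$$
and the same holds with tildes. The arc from $P_i$ to $\tilde P_i$ lies in a core of one of the two configurations, so $\ip{\tilde P_i-P_i}{v_i}=-s_i+O(x)$ by (a). By (c), $\tilde E_i-E_i=-s_i\mu_i+O(x^{1/q})$. The vector $\tilde t_i-t_i$ has $\nu_i$-component $-s_i+O(x)$. It is orthogonal to $\tilde t_i+t_i=2\mu_i+O(\zeta)$, so its $\mu_i$-component is $O(x^{1/q})$. Hence
$$\ip{\tilde Q_i-Q_i}{v_i}=-\Bigl(\frac1{\sqrt2}+\frac12\Bigr)s_i+O(x^{1/q}),$$
and the third claim follows.
\end{proof}

\section{Main result}
\begin{theorem}\label{main}
Fix $D\ge2$ and $a,V>0$. Let $\kappa=\pi+8-4\sqrt2$, and let $\beta=1/2$ if $D=2$ and $\beta=7/12$ if $D\ge3$. There are $c,C,\tau_0>0$ such that, for all $\tau\le\tau_0$ and all $n\ge1$,
$$c\min\{1,\varrho_n\}\le R_n\le C\min\{1,\varrho_n\},\qquad \varrho_n=\frac{(n\tau)^\beta}{\tau}(1-\kappa a\tau)^n.$$
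\end{theorem}

\begin{proof}
Note that $\varrho_n\asymp\lambda^\beta p_n/\tau$. Let $\lambda_0$ be a large constant. If $\lambda\le2\lambda_0$ and $\tau$ is small, then $\varrho_n\ge c\tau^{\beta-1}\ge1$. Since $R_n\le1$ and $R_n$ is nonincreasing in $n$, it suffices to treat $\lambda\ge\lambda_0$.

\medskip
\emph{Lower bound.} We estimate $\bar H$ in \eqref{test}. Let $K_s$ be the support of $P_0$ without the two arcs removed to form $P_s$. By Lemma \ref{curves}(a) and the exact form of \eqref{miss},
$$P_0(K_s)^n\ge c\lambda^{-\beta}p_n,\qquad P_s(K_s)^n\ge c\lambda^{\beta}p_n.$$
Here we used that $(1-y/n)^n\ge ce^{-y}$ when $y=O(\log\lambda)$ and $n\ge\lambda$.

Condition $P_0$ and $P_s$ on $K_s$. The ratio of the conditional densities is $1+O(\lambda^{-1}\log\lambda)$ on the first site, which has mass $O(\tau)$, and $1+O(\tau\lambda^{-1}\log\lambda)$ elsewhere. Their $\chi^2$-divergence is thus $O(\tau\lambda^{-2}\log^2\lambda)$. Since $n\tau=O(\lambda)$, the total variation distance between their $n$-fold products tends to zero as $\lambda\to\infty$. Each of the four adjoining arcs in the definition of $A_s$ has mass at least $1/(2n)$, so the conditional probability of $A_s$ is at least $c$. As these events are disjoint,
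$$\bar H\ge c\sum_{s\in\mathcal S}\min\Bigl\{P_0(K_s)^n,\ \frac{P_s(K_s)^n}{|\mathcal S|}\Bigr\}\ge c\lambda^\beta p_n.$$
Now \eqref{test} gives
\begin{equation}\label{lower}
R_n\ge\tfrac12\bigl(1-e^{-c\varrho_n}\bigr).
\end{equation}

\medskip
\emph{Upper bound: reduction to one comparison.} Fix a small constant $\eta\le1/100$. Let $G$ be the event that any family of at most ten disjoint open arcs, all missed by the sample and lying in one ball of radius $100$, has total length less than $\kappa+\eta$. Cut $M$ into \emph{cells} of length between $\eta/40$ and $\eta/20$. If $G$ fails, the sample misses a union of cells of length at least $\kappa$ and diameter at most $200$. There are at most $C/\tau$ such unions, so $\mathbb P(G^c)\le Cp_n/\tau$.

Assume $G$. Then every component is sampled, and every gap is shorter than $6$, so its two ends lie in one cluster. No cluster contains three gaps, since three neighbouring gaps would have total length at least $6$. So every cluster has two or four ends, and rule 1 is correct.

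By Lemma \ref{reach}(c) and convexity, a short chain spans arc length at most $2\arcsin(\pi/4)<2$. If one of the two gaps in its cluster closed it up, the two gaps would have total length more than $2\pi$, contradicting $G$. The other two pairings differ only by reversing the chain. So rule 2 does not affect the number of cycles.

Under rule 3, a path in $M$ between the two gaps traverses a chain that is not short. The gaps therefore form a configuration. It remains to bound the probability that $G$ holds and $\widehat\Lambda\le0$ for some such configuration, numbered so that $12|34$ is the true pairing.

The statistic $\widehat\Lambda$ uses at most eight edges. Call their spacings \emph{auxiliary}, and let $b$ be the length of their union. On $G$ we have $S+b<\kappa+\eta$, so $b<3/2$. The four last edges are distinct, since otherwise a chain would be a single edge of length at least $\pi/2$. If the last edge at $E_i$ spans arc length $b_i$, then by Lemma \ref{reach}(b) its direction is within $\arcsin(b_i/2)\le0.57\,b_i$ of the true tangent. As $F$ is $2$-Lipschitz in each vertex, using the true tangents changes $F(Q)$ by at most $0.81\,b$.

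The other terms of $\widehat\Lambda$ are $O(\epsilon)$. So $\widehat\Lambda\le0$ implies $F(Q)\le0.81\,b+O(\epsilon)$, and hence
$$\Delta+0.19\,b\le\eta+O(\epsilon),\qquad S\ge\kappa-0.81\,b-O(\epsilon).$$
For small $\eta$ and $\epsilon$, it follows that $b$ is small and that Lemma \ref{rigid} applies. By part (c) of that lemma, $N_i$ and $\sigma_{ij}$ are Lipschitz functions of the tangents near their true values. The spacing used for $t_i^*$ comes within arc length $O(\ell^3)=o(1/\lambda)$ of $\gamma_i(-\ell)$. Therefore
$$\Lambda\le\widehat\Lambda+0.81\,b+O(\epsilon)(b+1/\lambda)\le0.9\,b+1/\lambda.$$
By part (d), $|\sigma_{23}|^q+|\sigma_{41}|^q=O(\Delta)$. For small $\epsilon$ we conclude that
\begin{equation}\label{error}
S-\kappa+0.9\,b+\frac1\lambda\ \ge\ \frac\Delta2+\epsilon|\sigma_{12}|^q+\epsilon\sum_ik_i.
\end{equation}

\medskip
\emph{Upper bound: counting configurations.} Consider all configurations on $M$ with $S\ge5$ and $\Delta\le x_0$. They have bounded diameter. Classify them by the cells containing their ends and the directions in which the arcs leave them. There are at most $C/\tau$ classes. Fix a class and integers $j,j'\ge1$, and let $\mathcal Z$ be the set of configurations in the class with
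$$j-1\le\lambda\Delta<j,\qquad j'-1\le\lambda|\sigma_{12}|^q<j'.$$
The set $\mathcal Z$ is not random, and Lemma \ref{slide} applies to any two of its members with $x=\min\{x_0,j/\lambda\}$.

For a member of $\mathcal Z$, let $u_i/\lambda\ge0$ be the supremum of the displacements $s_i$ that lead from it to members of $\mathcal Z$. Thus $u_i/\lambda$ is the arc length from $E_i$ to a fixed point of $M$. Put
$$W=\lambda^{1-1/q},\qquad B=e^{\epsilon\lambda\ell}=\lambda^{\beta/4},\qquad\text{so that}\quad B^8=\lambda W.$$
On $\mathcal Z$ we have $\lambda(S-\kappa)=y_0-\sum_iu_i$ for a constant $y_0$. By Lemma \ref{slide},
\begin{equation}\label{range}
0\le u_i\le C\sqrt{j\lambda},\qquad u_1+u_2\ \text{lies in a fixed interval of length }C(j+j')W.
\end{equation}
The function $1-\ip{T_i'}{N_i}$ takes values in $[0,2]$. Its integral over $[-\ell,0]$ is $\ell-k_i$, and by Lemma \ref{slide} its integral over $[-u_i/\lambda,0]$ is $O(j/\lambda)$. So $\lambda(\ell-k_i)\le O(j)+2(\lambda\ell-u_i)_+$, that is,
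$$e^{-\epsilon\lambda k_i}\le e^{O(\epsilon j)}\max\{B^{-1},Be^{-2\epsilon u_i}\}.$$
The implied constant is absolute. We now fix $\epsilon$ small enough that the four factors $e^{O(\epsilon j)}$ have product at most $e^{j/4}$. Let $U_i=\lfloor u_i\rfloor$, $h=\lfloor\lambda b\rfloor$ and $y(U)=y_0-\sum_iU_i$. Then \eqref{error} implies
\begin{equation}\label{weight}
e^{-y(U)}\le A\prod_{i=1}^4\max\{B^{-1},Be^{-2\epsilon U_i}\},\qquad A=Ce^{0.9h-j/4-\epsilon j'}.
\end{equation}

The vector $U$ locates the ends of the gaps to within $1/\lambda$. Each end of an auxiliary spacing is within $b+1/\lambda$ of some $E_i$ or $\gamma_i(-\ell)$. So, given $U$ and $h$, there are at most $C(1+h)^{16}$ ways to locate these ends to within $1/\lambda$. Each way specifies a fixed set of length at least $\kappa+(y(U)+h-C)/\lambda$ that the sample misses. By \eqref{miss}, the probability of a wrong comparison in $\mathcal Z$ with given $U$ and $h$ is at most
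\begin{equation}\label{prob}
C(1+h)^{16}e^{-h}\,p_n\,e^{-y(U)}.
\end{equation}

We sum $e^{-y(U)}$ over the $U$ allowed by \eqref{range} and \eqref{weight}. Split the sum according to the set $I$ of indices at which the maximum in \eqref{weight} is $B^{-1}$. Summing over a coordinate outside $I$ contributes a factor $CB$. If $I\ne\emptyset$, we first sum over one coordinate in $I$. This costs only a constant factor, because the terms form a geometric progression and their upper bound \eqref{weight} does not depend on that coordinate. Each other coordinate in $I$ takes at most $C\sqrt{j\lambda}$ values.

If $|I|\ge3$, we choose the coordinate summed first from $\{3,4\}$. The set $I$ also contains an index from $\{1,2\}$, and by \eqref{range} that coordinate takes at most $C(j+j')W$ values once the other coordinate of the pair is fixed. Up to a factor $CA(j+j')^2$, the sums are therefore bounded as follows:
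$$\begin{array}{c|ccccc}
|I|&0&1&2&3&4\\ \hline
\text{bound}&B^4&B^2&\lambda^{1/2}&\lambda^{1/2}WB^{-2}&\lambda WB^{-4}
\end{array}$$
Since $B^8=\lambda W$ and $\lambda^{1/2}\le B^4\le\lambda$, every entry is at most $B^4=\lambda^\beta$. Inserting this in \eqref{prob} and summing over $h$, $j$, $j'$ and the classes, we obtain
$$R_n\le\mathbb P(G^c)+\frac{C\lambda^\beta p_n}{\tau}\sum_{h,j,j'}(1+h)^{16}(j+j')^2e^{-0.1h-j/4-\epsilon j'}\le C\varrho_n.$$
This completes the proof.
\end{proof}

\section{Discussion}
For curves, Theorem \ref{main} shows exactly how far the coupon collector bound of \cite{tight} can be improved. For fixed small $\tau$ it gives $R_n^{1/n}\to1-\kappa a\tau$. For fixed $\delta<1/2$ and $\tau\to0$, the upper bound and \eqref{lower} give
$$n(\delta)=\frac1{\kappa a\tau}\Bigl(\log\frac1\tau+\beta\log\log\frac1\tau+O(1)\Bigr).$$
This is about $14.6\%$ more samples than are needed to see every circle.

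The ambient dimension affects the rate only through $\beta$. In the plane, each of the two hidden arcs can slide by $\lambda^{-1/2}$ at a cost of order $1/\lambda$ in length. In space, their ends can also be tilted by $\lambda^{-1/3}$ at the same cost, and this lets the two arcs exchange a length of order $\lambda^{-5/6}$. The risk gains the square root of the number of distinguishable reconnections, which is $\lambda$ in the first case and $\lambda^{7/6}$ in the second.

Our estimator uses the values of $\tau$ and $a$, and we have not studied adaptation to them. It also relies on the order of the samples along the curve, and we make no claim about manifolds of dimension $d\ge2$.

\begin{thebibliography}{99}
\bibitem{tight} S. Balakrishnan, A. Rinaldo, A. Singh and L. Wasserman. Tight lower bounds for homology inference. arXiv:1307.7666, 2013.
\bibitem{nsw} P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.} 39, 2008.
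\bibitem{minimax} S. Balakrishnan, A. Rinaldo, D. Sheehy, A. Singh and L. Wasserman. Minimax rates for homology inference. \emph{AISTATS}, 2012. arXiv:1112.5627.
\bibitem{attali} D. Attali, H. Dal Poz Kou\v{r}imsk\'a, C. Fillmore, I. Ghosh, A. Lieutier, E. Stephenson and M. Wintraecken. Tight bounds for the learning of homotopy \`a la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. arXiv:2206.10485.
\bibitem{abe} N. Amenta, M. Bern and D. Eppstein. The crust and the $\beta$-skeleton: combinatorial curve reconstruction. \emph{Graphical Models and Image Processing} 60, 1998.
\bibitem{bjerkevik} H. B. Bjerkevik. Tighter bounds for reconstruction from $\varepsilon$-samples. \emph{Symposium on Computational Geometry}, 2022.
\bibitem{gs} L. Greengard and C. Stucchio. Reconstructing curves from points and tangents. Preprint, 2009.
\bibitem{lsdr} R. A. Litherland, J. Simon, O. Durumeric and E. Rawdon. Thickness of knots. \emph{Topology Appl.} 91, 1999.
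\bibitem{aamari} E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo and L. Wasserman. Estimating the reach of a manifold. \emph{Electron. J. Stat.} 13, 2019.
\bibitem{federer} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem{blw} J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} 3, 2019.
\bibitem{jp} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11, 1983.
\end{thebibliography}

\end{document}
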